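# A Note on Neural Networks with Independent Faults of Unknown Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a discrete neural network of unbounded fan-in can be made reliable, with polynomial size and weights and only a constant factor more depth, when every neuron fails independently with its own unknown probability. Wires and inputs are assumed reliable. The answer is yes for threshold circuits whose damaged gates can only fall silent, under any fixed bound below 1 on the failure probabilities. It is also yes for summation circuits whose damaged gates have outputs stuck or inverted, for probabilities up to 1/10. The circuits draw random bits from their own faults. The second result rests on a constant-depth multiplexer that withstands even random malicious faults at rate 1/10.

## 1 Introduction

A nervous system keeps working while its cells die, although some cells are more fragile than others and nothing tells the survivors which. Berman, Parberry, and Schnitger [6] damage each gate of a circuit independently with probability *at most* $\epsilon$. Their test case is Mead's remark that a brain would not miss one neuron in ten. Their damaged gates are malicious, so the words "at most" add nothing: a malicious gate may choose to behave.

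For gates that are simply destroyed, these words are the whole difficulty. Suppose we want the majority of $n$ bits, each held by many neurons. If all neurons die with the same known probability, we can add up the survivors and rescale the threshold. If the rate varies from bit to bit in an unknown way, the estimate can be off by a constant fraction of $n$, however many neurons hold each bit.

Must the failure rates be known? Call faults *blind* if damaged gates have outputs stuck or inverted independently of one another, and *silent* if, in addition, outputs can only be stuck at 0. Assuming reliable wires and inputs, as in [6], we prove three results. In each, depth grows by a constant factor, and size and weights are polynomial.

1. For every fixed $\epsilon<1$, every threshold circuit can be simulated by a threshold circuit that tolerates silent faults with unknown rates up to $\epsilon$.
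2. Every circuit of multiplexers can be simulated by a summation circuit that tolerates random malicious faults at rate 1/10.
3. Every threshold circuit, and every summation circuit whose weights have polynomially many bits, can be simulated by a summation circuit that tolerates blind faults with unknown rates up to 1/10.

Our circuits first try plain replication. If few of the copies fail, this gives the right answer. If many fail, the low-order bits of their sum are random. We use these bits to deal the inputs out to a second set of gates, so that every input suffers the same average failure rate. The same sum tells us which answer to trust.

The classical constructions (von Neumann [18], Pippenger [15]) require bounded fan-in, which costs a logarithmic factor in depth. Hajnal *et al.* [9] built constant-depth threshold circuits from unreliable gates. Reischuk [16] obtained polynomial size and optimal depth when the error probabilities are known exactly. He also considers faulty wires, and proves that large fan-in is of no use in his model when the probabilities are unknown. Our results depend on all readers of a gate seeing the same value, right or wrong. Summation circuits were introduced in [6] and made reliable with a constant factor in depth, using exponentially large weights. Small weights, and threshold circuits of unbounded fan-in, were left as open problems. To our knowledge, all earlier depth-preserving simulations of these circuits need either known rates or large weights. We do not settle the two problems as posed: our size overhead is a large polynomial rather than log-linear, and only the second result allows malicious faults.

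Several of our tools are borrowed. Randomly permuting positions to even out unknown noise is familiar from coding theory (Ahlswede [1]), and extracting randomness by modular summation from Kamp and Zuckerman [11]. The multiplexer uses the Hadamard transform in the manner of quantum algorithms (Bernstein and Vazirani [7]). It also uses local decoding of low-degree extensions [4, 5] and distance amplification by samplers [2, 12]. Polynomial codes have been applied to other questions of fault tolerance by Spielman [17] and Anshu *et al.* [3].

Section 2 describes the circuits and their faults, and Section 3 collects two facts from probability theory. Sections 4, 5, and 6 prove the three results in order.

We write $\mathbf B=\{0,1\}$, $[P]$ for the truth value of $P$, and $\mathbf E$ for expectation. Logarithms written $\log$ are binary, and $0<\mu\le1$ throughout.

## 2 Circuits and Faults

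A *threshold gate* with integer weights $w_i$ and threshold $h$ outputs $[\sum w_ix_i\ge h]$. A *summation gate* outputs the two's complement representation of $\sum w_ix_i$, one bit on each output line. Circuits are acyclic, have one output bit, and may use the constants 0 and 1. Fan-in and fan-out are unbounded. If a wire is fed into a gate repeatedly, its weights are added. The *size* of a circuit is its number of gates, the *depth* is the largest number of gates on a path, and the *weight* is the largest $|w_i|$.

A summation gate can serve as a threshold gate, through the sign bit of $h-1-\sum w_ix_i$. It can also serve as a parity gate, through its lowest bit.

**Lemma 2.1** *Let $f:\mathbf B^n\to\mathbf B$ be computed by a threshold circuit of size $z$ and depth $d$. Then $f$ has a threshold circuit with weights $\pm1$, depth $O(d)$, and size $(n+z)^{O(1)}$. The same holds, with size $(n+z+b)^{O(1)}$, if the given circuit is a summation circuit of weight at most $2^b$.*

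PROOF: This is well known (see [14]). A threshold function of $r$ variables has integer weights of $O(r\log r)$ bits [13], and $r$ integers of $r$ bits can be added by majority circuits of constant depth and size $r^{O(1)}$ [8]. □

Each gate is *damaged* independently, with a probability at most $\epsilon$ that may vary from gate to gate. We consider three kinds of damage.

- Under *malicious* faults, the damaged gates output whatever is worst.
- Under *blind* faults, each output line has, for each circuit input $x$, a random *fault map* $\varphi:\mathbf B\to\mathbf B$. When the gate computes the bit $y$ for that line, the line delivers $\varphi(y)$. The maps of an undamaged gate are all the identity. The maps belonging to one gate may have any joint distribution, but different gates are independent.
- *Silent* faults are blind faults in a threshold circuit with $\varphi(0)=0$ always.

Following [6], a circuit for $f$ is $(\mu,\epsilon)$-*resilient* against a kind of fault if, for every fault distribution of that kind, the probability that it errs on at least one input is at most $\mu+\epsilon$. The distribution may be chosen with full knowledge of the circuit.

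Our constructions have a sufficiently large integer parameter $\ell$. A quantity is *small* if it is $2^{O(\ell)}$. Let $m$ be the least number of the form $2^r-1$ with $m\ge\ell^2$. A *cable* is a set of $m$ wires, and a *bundle* is a set of $m$ gates. For each type of circuit we will say what it means for a cable to *carry* a bit and for a bundle to be *sound*.

A *module* is a circuit of constant depth and small size and weight whose gates are partitioned into bundles. Claims about a module assume that its bundles are sound and that its input cables carry bits.

## 3 Two Results from Probability Theory

**Lemma 3.1** *A sum of $K$ independent $\mathbf B$-valued random variables exceeds its mean by $tK$ or more with probability at most $e^{-2t^2K}$, for $t\ge0$. The same bound holds for falling short of the mean.*

PROOF: See Hoeffding [10]. □

The second result is a standard Fourier estimate.

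**Lemma 3.2** *Let $S$ be a sum of independent $\mathbf B$-valued random variables, and let its variance be $V>0$. For all integers $L\ge1$ and $r$,*
$$\Pr[S\equiv r \bmod L]\le \frac1L+\frac1{\sqrt V}.$$

PROOF: For $0\le\rho\le1$ we have $|1-\rho+\rho e^{i\theta}|^2=1-4\rho(1-\rho)\sin^2(\theta/2)$. Hence, for $|k|\le L/2$,
$$|\mathbf E\,e^{2\pi ikS/L}|\le e^{-2V\sin^2(\pi k/L)}\le e^{-8Vk^2/L^2}.$$
By Fourier inversion, the probability is at most
$$\frac1L\Big(1+\int_{-\infty}^{\infty}e^{-8Vt^2/L^2}dt\Big)=\frac1L+\sqrt{\frac{\pi}{8V}}.\qquad\square$$

## 4 Reliable Threshold Circuits

In this section faults are silent. Fix $\epsilon<1$ and put $\gamma=1-\epsilon$. Implied constants may depend on $\gamma$. A cable carries the OR of its wires, and a bundle is sound if at least one of its gates is undamaged. Four facts are immediate.

**(F1)** A bundle is unsound with probability $e^{-\Omega(m)}$.

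**(F2)** A sound bundle of identical gates, all connected to the same wires, produces a cable carrying the bit that they compute from the actual values on those wires. We call this *writing* the bit.

**(F3)** The bit carried by a cable is a threshold function of its wires, with unit weights. A gate computing this function *reads* the cable.

**(F4)** Every fault map satisfies $\Pr[\varphi(y)\ne y]\le1-\gamma$ for both $y\in\mathbf B$, and $\mathbf E[\varphi(1)-\varphi(0)]\ge\gamma$.

A *selector* is a module with $M<2^\ell$ control wires and input cables carrying $c_0,\dots,c_M$. Its output cable carries $c_S$, where $S$ is the number of ones on the control wires.

**Lemma 4.1** *There are selectors of depth 3.*

PROOF: For each $s$, write $[S<s]$, $[S>s]$, and the complement of $c_s$. Write the NOR of all wires in these three cables, which is $[S=s]\wedge c_s$. Finally, write the OR of all wires in the resulting $M+1$ cables. □

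The next lemma is the heart of the construction. It uses only (F2)–(F4), the independence of the fault maps, and the existence of selectors.

**Lemma 4.2** *Let $p$ be a large power of two and $\ell=48\log p$. Let $g$ be a threshold function with weights $\pm1$ and fan-in $r\le(p-3)/4$. There is a subcircuit of constant depth and of size and weight $p^{O(1)}$, made of bundles and single gates, with the following property. Fix the input $x$ of the whole circuit and a vector $u\in\mathbf B^r$. Outside an event of probability $O(1/p)$, if the bundles are sound and the $r$ input cables carry $u$, then the output cable carries $g(u)$.*

PROOF: We may assume that the threshold of $g$ satisfies $|h|\le r+1$. Double the weights. Add a constant input 1 with weight $1-2h$, and a constant input 0 whose weight makes the weights sum to zero. Pad with constant inputs of weight zero. We now have inputs $u_1,\dots,u_p$ and weights $w_1,\dots,w_p$ such that
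$$|w_i|\le p,\qquad \sum_i w_i=0,\qquad D=\sum_i w_iu_i\ \text{ is odd},\qquad g(u)=[D>0].$$
Put
$$R=p^5,\qquad Q=R^2,\qquad \Delta=pQ^2,\qquad L=p^4\Delta^2=p^{46}.$$
Identify the residues $\tau$ modulo $Q$ with the pairs $(\tau_1,\tau_2)\in GF(R)^2$. Fix a map from $GF(R)$ onto $\{1,\dots,p\}$ with equal fibres, and for $j\in GF(R)$ let $\pi_\tau(j)$ be the image of $\tau_1j+\tau_2$. For uniform $\tau$, the values $\pi_\tau(j)$ are uniform and pairwise independent.

The subcircuit has four stages.

1. For each $i$, let $L$ single gates, called *probes*, read the cable for $u_i$. Denote their outputs by $y_{i1},\dots,y_{iL}$. Let $S=\sum_{i,k}y_{ik}$ and $\sigma=S\bmod Q$. Write
$$A=\Big[\sum_{i,k}w_iy_{ik}>0\Big].$$
2. For each $j\in GF(R)$, a selector controlled by the $pL<2^\ell$ probes produces a cable carrying $u_{\pi_\sigma(j)}$. A single gate, called a *relay*, reads this cable. Denote its output by $y'_j$.
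3. For every residue $\tau$, write
$$B_\tau=\Big[\sum_jw_{\pi_\tau(j)}y'_j>0\Big].$$
4. One more selector controlled by the probes outputs $A$ if $S$ is within $\Delta$ of a multiple of $L$, and $B_\sigma$ otherwise.

Let $\varphi_{ik}$ and $\psi_j$ be the fault maps of the probes and relays on input $x$. If the bundles are sound and the input cables carry $u$, then $y_{ik}=\varphi_{ik}(u_i)$ and $B_\sigma=[Z_\sigma>0]$, where
$$Z_\tau=\sum_jw_{\pi_\tau(j)}\,\psi_j(u_{\pi_\tau(j)}).$$
For the analysis we take these equations as definitions. Then $S$, $\sigma$, $A$, and $B_\sigma$ depend only on the maps $\varphi_{ik}$ and $\psi_j$, and no conditioning on other gates is involved. The exceptional event is that the bit chosen in stage 4 differs from $g(u)$.

Let $X$ be the number of probes with $y_{ik}\ne u_i$, and let $\lambda=\mathbf EX$. By (F4), the variance of $S$ is at least $\gamma\lambda$. The sum defining $A$ differs from $LD$ by at most $pX$, so
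$$A\text{ is correct whenever }X<L/p.\tag{1}$$

Next consider $Z_\tau$ for uniform $\tau$, independent of the relays' maps. Its $R$ terms are pairwise independent and at most $p$ in absolute value. Since $\sum w_i=0$, the $j$th term has mean
$$\frac1p\sum_iw_i\Big(\mathbf E\psi_j(0)+u_i\,\mathbf E[\psi_j(1)-\psi_j(0)]\Big)=\frac Dp\,\mathbf E[\psi_j(1)-\psi_j(0)].$$
Thus, whatever the failure rates, $\mathbf EZ_\tau$ has the sign of $D$ and absolute value at least $\gamma R/p$. By Chebyshev's inequality,
$$\Pr[Z_\tau D\le0]\le\frac{Rp^2}{(\gamma R/p)^2}=\frac1{\gamma^2p}.$$
The actual seed $\sigma$ is also independent of the relays' maps. If $\lambda>Q^2$, then by Lemma 3.2 it takes each value with probability at most $(1+\gamma^{-1/2})/Q$. Therefore
$$\text{if }\lambda>Q^2,\text{ then }B_\sigma\text{ is wrong with probability }O(1/p).\tag{2}$$

There are three cases.

*Case $\lambda\le Q^2$.* By Markov's inequality, $X\le\Delta$ except with probability $1/p$. Then $S$ is within $\Delta$ of $L\sum u_i$, so $A$ is chosen, and it is correct by (1).

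*Case $Q^2<\lambda\le L/p^2$.* By Markov's inequality, $X<L/p$ except with probability $1/p$. By (1) and (2), both candidates are correct except with probability $O(1/p)$.

*Case $\lambda>L/p^2$.* By Lemma 3.2, $A$ is chosen with probability at most
$$(2\Delta+1)\Big(\frac1L+\frac p{\sqrt{\gamma L}}\Big)=O(1/p).$$
Since $L/p^2>Q^2$, (2) applies to $B_\sigma$. □

**Theorem 4.3** *Fix $\epsilon<1$. If $f:\mathbf B^n\to\mathbf B$ has a threshold circuit of size $z$ and depth $d$, then it has a threshold circuit of depth $O(d)$, with size and weight at most $(n+z)^{O(1)}\log(2/\mu)$, that is $(\mu,\epsilon)$-resilient against silent faults.*

PROOF: By Lemma 2.1 we may assume that the weights are $\pm1$. Let $p$ be the least power of two exceeding $C(n+z)$, where $C$ is a large constant. Write each input into a cable, and replace each gate by the subcircuit of Lemma 4.2.

Fix $x$, and apply the lemma to each gate with the values $u$ that it receives in the original circuit. If all bundles are sound and no exceptional event occurs, then by induction the output cable carries $f(x)$. By (F1), the probability that it does not is at most
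$$O(z/p)+2^{O(\ell)}e^{-\Omega(\ell^2)},$$
which is at most $\gamma/4$ when $C$ is large.

Take $K=\lceil32\gamma^{-2}(n+\ln(1/\mu))\rceil$ disjoint copies of this circuit, and let a single gate read the output cable of each. For fixed $x$ these $K$ gates have independent outputs. Each outputs 1 with probability at least $3\gamma/4$ if $f(x)=1$, and at most $\gamma/4$ if $f(x)=0$.

A final gate tests whether at least $\gamma K/2$ of them output 1. By Lemma 3.1 with $t=\gamma/8$, it computes the wrong value on $x$ with probability at most $\mu2^{-n}$. Summing over $x$, and adding $\epsilon$ for damage to the final gate, completes the proof. □

Each subcircuit has depth 9. If the original weights are $\pm1$, the reliable circuit therefore has depth $9d+3$, regardless of $\epsilon$.

**Corollary 4.4** *Every function family in $TC^0$ has constant-depth, polynomial-size threshold circuits that remain correct on all inputs with probability at least $0.89$ when each gate is destroyed (stuck at 0) independently, with any probabilities not exceeding $1/10$.*

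## 5 Reliable Multiplexers

The selector of Lemma 4.1 is ruined by one gate that fires when it should not. We now build a replacement from summation gates. A *multiplexer* takes an address $\sigma$ in binary and data bits $u_0,\dots,u_{N-1}$, and outputs $u_\sigma$.

In this section faults are malicious and $\epsilon\le1/10$. A cable carries $y$ if at least $7m/8$ of its wires equal $y$. A bundle is sound if at most $m/8$ of its gates are damaged. Then (F1) holds by Lemma 3.1, (F2) holds for each output line of a summation gate, and (F3) holds with the majority function. Every output cable below is written as in (F2), so it carries some bit even when that bit is not the intended one.

**Lemma 5.1** *There are modules for the following tasks.*

*(a) Voting: given a small number of cables, at least $3/5$ of which carry $y$, produce a cable carrying $y$.*

*(b) Parity: given at most $4\ell^2$ cables, produce a cable carrying the parity of their bits.*

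PROOF: For (a), write the majority of all the wires. At least $\frac35\cdot\frac78>\frac12$ of them equal $y$.

For (b), first suppose there are at most $\lceil\sqrt\ell\rceil$ cables. We use the multi-majority gate of [6]. With $m=2^r-1$, give every wire of the $i$th cable weight $2^{r(i-1)}$. The $i$th block of $r$ output bits counts the ones in that cable, and its leading bit is their majority. The weights are $2^{O(\sqrt\ell\log\ell)}$, which is small.

Take a bundle of these gates, followed by a bundle whose $j$th gate computes the parity of the leading bits from the $j$th multi-majority gate. At most $m/4$ of the results are wrong, so we may write their majority. A tree of such modules with five levels handles $4\ell^2$ cables. □

Rather than fetch one data bit, we will move an entire encoded table, so that the wanted entry arrives at a fixed place.

Let $G=GF(2)^k$, where $\ell\le k=O(\ell)$. A *table* of dimension $k$ is a family of bits $c(b)$, $b\in G$, each the parity of a fixed subset of a small set of *data wires*. The table is defined by the actual values on these wires. A $\delta$-*shifter* for $c$ is a module whose inputs are the data wires and $k$ cables carrying a vector $\sigma\in G$. It has an output cable for each $b\in G$. For all but a fraction $\delta$ of the points $b$, this cable must carry $c(b+\sigma)$. The exceptional points may depend on the data, on $\sigma$, and on the faults.

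**Lemma 5.2** *Every table has a $0.06$-shifter.*

PROOF: Write each $c(b)$ using parity gates. By Lemma 5.1(b), form a cable carrying $a\cdot\sigma+c(b)$ modulo 2 for each $(a,b)\in G^2$. Represent a bit $y$ by $(-1)^y$, so that these cables carry the vector
$$v(a,b)=(-1)^{a\cdot\sigma+c(b)}.$$
Let $U$ be the matrix with entries
$$U_{(a,b),(a',b')}=\frac1{|G|}(-1)^{(a+a')\cdot(b+b')}.$$
Up to the order of the columns and the signs of rows and columns, this is the normalized Hadamard matrix of $G^2$. Hence it is orthogonal. In the product $Uv$, the sum over $a'$ vanishes unless $b'=b+\sigma$, so
$$(Uv)(a,b)=(-1)^{a\cdot\sigma+c(b+\sigma)}.$$

Let $\bar v(a,b)$ be the average of the $\pm1$ values on the wires of cable $(a,b)$. Each product $\bar v(a,b)v(a,b)$ lies between $3/4$ and $1$, so each coordinate of $\frac87\bar v-v$ is at most $1/7$ in absolute value. By orthogonality,
$$\|\tfrac87U\bar v-Uv\|_2^2\le|G|^2/49.$$
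A coordinate in which $U\bar v$ is zero or has the wrong sign contributes at least 1 to the left side. Thus at most a fraction $1/49$ of the coordinates are of this kind.

The bit $[(U\bar v)(a,b)<0]$ is a threshold function of the wires with small weights. Write it, and add $a\cdot\sigma$ to it by Lemma 5.1(b). The result is $c(b+\sigma)$ for all but a fraction $1/49$ of the pairs $(a,b)$. For each $b$, vote over $a$. By Markov's inequality, the vote fails for at most a fraction $\frac1{49}\cdot\frac52<0.06$ of the points $b$. □

**Lemma 5.3** *For every table $c$ of dimension $k$ there is a table $c'$ of dimension $2k+\ell$, on the same data wires, such that any $\delta$-shifter for $c'$ with $\delta\le0.06$ can be extended to a $(500\delta/\ell)$-shifter for $c$.*

PROOF: Identify $G$ with the additive group of $GF(2^k)$, and fix $T\subseteq G$ with $|T|=\ell$. Regard the subsets $J\subseteq T$ as vectors in $GF(2)^\ell$, and define
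$$c'(b,v,J)=\bigoplus_{t\in J}c(b+tv)\qquad(b,v\in G).$$
This is a table. Shift it by $(\sigma,0,\emptyset)$, and let $e(b,v,J)$ be the bits obtained. All but a fraction $\delta$ of them equal $\bigoplus_{t\in J}c(b+tv+\sigma)$. Call $(b,v)$ *bad* if $e(b,v,J)$ is wrong for more than $1/5$ of the sets $J$. The fraction $\eta$ of bad pairs is at most $5\delta\le3/10$.

For each $b,v\in G$ and $t\in T$, take a vote over $J$ of the bits
$$e(b,v,J)\oplus e(b,v,J\triangle\{t\}).$$
Unless $(b,v)$ is bad, at most $2/5$ of them are wrong, and the result $e'(b,v,t)$ equals $c(b+tv+\sigma)$.

The output for a point $a\in G$ is a vote over $(v,t)\in G\times T$ of the bits $e'(a+tv,v,t)$. It equals $c(a+\sigma)$ unless $(a+tv,v)$ is bad for more than $2/5$ of the pairs $(v,t)$. Let $W$ be the set of points $a$ for which that happens, and put $\beta=|W|/|G|$.

Let $Y(b,v)$ be the fraction of $t\in T$ with $b+tv\in W$. For uniform $(b,v)$, the points $b+tv$ are uniform and pairwise independent. So $Y$ has mean $\beta$ and variance at most $\beta/\ell$. Substituting $a=b+tv$, and then using the Cauchy–Schwarz inequality, we obtain
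$$\tfrac25\beta\le\mathbf E\big(Y\cdot[(b,v)\text{ is bad}]\big)\le\beta\eta+\sqrt{\beta\eta/\ell}\le\tfrac3{10}\beta+\sqrt{5\beta\delta/\ell}.$$
Therefore $\beta\le500\delta/\ell$. □

**Lemma 5.4** *There is a module that, given $\ell$ cables carrying an address $\sigma$ and $2^\ell$ cables carrying data, produces a cable carrying the data bit at address $\sigma$.*

PROOF: First suppose that the data bits $u_\alpha$ are on single wires. Put
$$s=\lceil\log\ell\rceil,\qquad q=2^{2s}<4\ell^2,\qquad j=\lceil\ell/s\rceil.$$
Let $G=GF(q)^j$, whose dimension over $GF(2)$ lies between $2\ell$ and $4\ell$. Let $H\subset GF(q)$ be spanned by the first $s$ vectors of a basis. Padding with zeros makes each address a point of $H^j$.

Let $P$ be the polynomial over $GF(q)$, of degree less than $2^s$ in each of its $j$ variables, that equals $u_\alpha$ at each address $\alpha$ and vanishes on the rest of $H^j$. Its total degree is at most $j(2^s-1)\le q-2$. Since $\sum_{t\in GF(q)}t^i=0$ for $0\le i\le q-2$, we have $\sum_tP(\sigma+tv)=0$ for every $v\in G$.

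Fix a $GF(2)$-linear map $\theta:GF(q)\to GF(2)$ with $\theta(1)=1$, and set $c(b)=\theta(P(b))$. Interpolation is linear in the data, so $c$ is a table. Moreover,
$$u_\sigma=\bigoplus_{t\ne0}c(tv+\sigma)\qquad\text{for every }v\in G.\tag{3}$$

Lemma 5.2 and three applications of Lemma 5.3 give a $(500/\ell)^3$-shifter for $c$. The tables involved have dimension at most $39\ell$. For each $v$, take the parity of the shifter's outputs at the points $tv$, $t\ne0$. Each such point is uniform when $v$ is. By (3), the parity differs from $u_\sigma$ for at most a fraction $4\ell^2(500/\ell)^3$ of the vectors $v$. This is at most $2/5$ for large $\ell$, so a vote over $v$ produces $u_\sigma$.

Now suppose the data are on cables. For each $i\le m$, apply the construction to the $i$th wires of all the data cables. The $m$ results are the actual values on the wires of cable $\sigma$. At least $7/8$ of them are correct, and one more vote finishes the module. □

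**Theorem 5.5** *Let $f:\mathbf B^n\to\mathbf B$ be computed by a depth $d$ circuit of $z$ multiplexers, each with at most $N$ data inputs. Then $f$ has a summation circuit of depth $O(d)$, with size and weight at most $(n+z+N)^{O(1)}\log(2/\mu)$, that is $(\mu,\epsilon)$-resilient against malicious faults for all $\epsilon\le1/10$.*

PROOF: Let $\ell=\lceil\log(n+z+N)\rceil+C$, for a large integer constant $C$. Write the inputs into cables. Replace each multiplexer by the module of Lemma 5.4, padding with constants, and let a single gate read the output cable. By (F1), with probability at least $4/5$ all bundles are sound and this gate is undamaged. In that case its output is correct on every input.

Take $O(\log(2/\mu))$ disjoint copies and feed them to a majority gate. By Lemma 3.1, more than half of the copies are correct on every input, except with probability $\mu$. The majority gate is damaged with probability at most $\epsilon$. □

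## 6 Reliable Summation Circuits

We can now remove the restriction to silent faults, at the price of using summation gates.

**Theorem 6.1** *Let $f:\mathbf B^n\to\mathbf B$ have a summation circuit of size $z$, depth $d$, and weight at most $2^b$. Then $f$ has a summation circuit of depth $O(d)$, with size and weight at most*
$$(n+z+b)^{O(1)}\log(2/\mu),$$
*that is $(\mu,\epsilon)$-resilient against blind faults for all $\epsilon\le1/10$. If $f$ is given by a threshold circuit of size $z$ and depth $d$, with any weights, the same holds with $b$ omitted.*

PROOF: Define carrying and soundness as in Section 5, and put $\gamma=4/5$. Blind faults are a special case of malicious ones, so (F1)–(F3) and Lemma 5.4 remain valid. A fault map is the identity with probability at least $9/10$, and $\varphi(1)-\varphi(0)\ge-1$ always. This gives (F4).

To build a selector, use a bundle of summation gates to write the number of ones on the control wires in binary. Use the resulting cables as the address in Lemma 5.4, padding the address and the data with zeros. Lemma 4.2 now holds for summation circuits under blind faults, with the same proof.

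Apply Lemma 2.1 and continue as in the proof of Theorem 4.3. For fixed $x$, the output cable of each copy fails to carry $f(x)$ with probability at most $\gamma/4=0.2$. The gate reading it therefore outputs 1 with probability at least $0.7$ if $f(x)=1$, and at most $0.3$ if $f(x)=0$. The final gate tests for a fraction $\gamma/2=0.4$, which lies between these bounds at distance at least $\gamma/8$ from each. The rest of the proof is unchanged. □

**Corollary 6.2** *A function family is in $TC^0$ if and only if it has summation circuits of constant depth and polynomial size and weight that are $(2^{-n},1/10)$-resilient against blind faults.*

PROOF: One direction is Theorem 6.1. For the other, consider the fault distribution that damages nothing, and apply Lemma 2.1. □

## 7 Open Problems

We do not know whether Theorem 6.1 holds for malicious faults. The modules already tolerate them, but the probes and relays do not: a damaged relay that knew which input it had been dealt could bias the sum. It would be interesting to handle even the intermediate case, in which a damaged gate computes an arbitrary function of its own inputs, chosen independently of the other gates.

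We have made no attempt to reduce the exponents or the constants, which are very large. The least size overhead compatible with a constant factor in depth remains to be found. So does the largest failure rate for which Theorems 5.5 and 6.1 hold.
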